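# A Short Proof of the Composite Vector Field Theorem for Occluded Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Lin, Anderson and Cao blend a path-following vector field with an obstacle-avoiding one. They give three conditions under which the resulting planar field is safe, keeps the path-following error bounded, and lets almost every trajectory out of the reactive area of a static obstacle. Their argument presupposes that the single equilibrium created by the blending is nondegenerate and that the field is defined on the whole reactive boundary. We give a short proof of their theorem in this setting. One derivative formula yields path following, safety and the error bound. One closed curve, whose index is computed in two ways, shows that every trapped trajectory converges to the equilibrium. Neither the Poincaré–Bendixson theorem nor the stable manifold theorem is used. A smooth example shows that nondegeneracy, although absent from the printed statement, cannot be dropped.

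## I. Introduction

A guiding vector field steers a robot along a curve without prescribing its timing. Kapitanyuk, Proskurnikov and Cao [3] analyzed such fields for planar level curves. To handle obstacles lying on the curve, Yao, Lin and Cao [2] used bump functions to blend in a second field, which circulates around the obstacle. The full analysis is due to Yao, Lin, Anderson and Cao [1], and its main result is [1, Theorem 1].

The proof in [1] obtains safety by a contradiction argument based on the dichotomy of [3], and the error bound by examining three cases. To rule out deadlock, it counts equilibria by type, finds a saddle, excludes closed orbits, and applies the Poincaré–Bendixson theorem. It also uses the fact that the stable set of a saddle has measure zero. We know of no other proof. A similar route, through equilibrium counts and the Poincaré–Bendixson theorem, is taken for safety filters in [5].

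*Contributions:* We reprove [1, Theorem 1] without using any lemma of [1].

1) Safety and the error bound are read directly from one derivative formula.

2) One index computation excludes all limit points of a trapped trajectory at which the field is defined and nonzero. Closed orbits and homoclinic loops need no separate treatment. If the equilibrium is nondegenerate, a one-line differential inequality then shows that it attracts only a null set.

3) We show by example that the printed statement is false for degenerate equilibria. The convention under which [1] works is therefore needed in any proof.

Two ideas are retained from [1]: comparing the indices of the two boundaries, and using a trajectory that joins them as a barrier. The closed curve is Bendixson's classical construction [6], with which proofs of the Poincaré–Bendixson theorem begin. We need none of the later steps of those proofs. The differential inequality is the usual cone estimate of hyperbolic dynamics [9, Section 6.2]. Lemma 1 and its proof come from [3].

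*Paper Structure:* Sections II and III describe the problem and the vector field. Section IV proves the theorem, Section V gives the example, and Section VI concludes.

## II. Problem Formulation

### A. Preliminaries and notations

Trajectories are taken on their maximal forward intervals of existence. The *index* of a nonvanishing continuous field along a Jordan curve is the number of counterclockwise turns it makes during one counterclockwise circuit. We use the Jordan curve theorem and the following textbook facts [7, Section 4-5], [8, Section 3.12].

- **I.1** Two fields that never point in opposite directions on the curve have the same index.
- **I.2** Suppose a field is continuous on and inside the curve and has finitely many zeros there. Its index along the curve is the sum of the indices of these zeros. For an annulus, the sum equals the outer index minus the inner one. A zero with nonsingular Jacobian $J$ has index $\operatorname{sign}\det J$.
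- **I.3** (Turning tangents, combined with I.1.) Orient a piecewise regular Jordan curve without cusps either way, and let its tangent turn through an angle in $(-\pi,\pi)$ at each corner. A field that is never opposite to this tangent has index $1$.

### B. Desired path, reactive area and repulsive area

The setting is that of [1]. Let $\phi,\varphi\in C^2(\mathbb R^2)$ and $c\ne0$. The *desired path*, the *reactive boundary* and the *repulsive boundary* are the connected regular level curves
$$\mathcal P=\phi^{-1}(0),\qquad \mathcal R=\varphi^{-1}(0),\qquad \mathcal Q=\varphi^{-1}(c).$$
The last two are compact, and the superscripts "in" and "ex" denote their open interiors and exteriors. The obstacle lies in $\mathcal Q^{\rm in}$, and $\overline{\mathcal Q^{\rm in}}\subset\mathcal R^{\rm in}$. The open annulus $\mathcal M=\mathcal Q^{\rm ex}\cap\mathcal R^{\rm in}$ is the *mixed area*. As in [1], we write the proof for one obstacle; see Remark 2 for several.

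Let $\mathcal C_{\mathcal P}$ and $\mathcal C_{\mathcal R}$ be the sets of critical points of $\phi$ and $\varphi$. The standing assumption [1, Assumption 6] is that, for every $\kappa>0$,
$$\inf_{\operatorname{dist}(\xi,\mathcal P)\ge\kappa}|\phi(\xi)|>0,\qquad \inf_{\operatorname{dist}(\xi,\mathcal C_{\mathcal P})\ge\kappa}\|\nabla\phi(\xi)\|>0. \tag{1}$$

### C. Problem formulation

**Definition 1** (VF-CAPF; [1, Definition 1], [4, Problem 1]). A field solves the problem of *path following with collision avoidance* if it meets four objectives.

1. *Path following.* With the obstacle removed, $\mathcal P$ is invariant, the field is nonzero on $\mathcal P$, and all trajectories from a neighborhood of $\mathcal P$ converge to $\mathcal P$.
2. *Safety.* A trajectory starting in $\mathcal Q^{\rm ex}$ stays there.
3. *Bounded error.* The error $|\phi(\xi(t))|$ is bounded. Outside $\overline{\mathcal R^{\rm in}}$ it decreases strictly, unless it is zero.
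4. *Penetrability.* For almost every $\xi(0)\in\mathcal Q^{\rm ex}$, if $\xi(t_1)\in\overline{\mathcal R^{\rm in}}$, then $\xi(t_2)\notin\overline{\mathcal R^{\rm in}}$ for some $t_2>t_1$. When $\xi(t_1)\in\mathcal R^{\rm in}$, the infimum of $t_2-t_1$ over such $t_2$ is positive.

*Remark 1.* Two qualifications are implicit in [1] and unavoidable: a zero error cannot decrease, and the infimum in Objective 4 vanishes for any curve when $t_1$ is an instant of exit. The restriction to $\xi(0)\in\mathcal Q^{\rm ex}$ is made in the footnote to [1, Definition 1].

## III. Composite Vector Field

### A. Construction

Let $E$ be the rotation by $90^\circ$, and let $k_p,k_r>0$. The path-following and reactive fields are
$$\chi_{\mathcal P}=E\nabla\phi-k_p\phi\nabla\phi,\qquad \chi_{\mathcal R}=E\nabla\varphi-k_r\varphi\nabla\varphi .$$
They vanish exactly on $\mathcal C_{\mathcal P}$ and $\mathcal C_{\mathcal R}$, respectively. A hat denotes normalization, which only reparametrizes the nonconstant orbits. Let $\mathcal W(\mathcal C_{\mathcal P})$ be the set of points whose $\chi_{\mathcal P}$-orbit tends to $\mathcal C_{\mathcal P}$, and define $\mathcal W(\mathcal C_{\mathcal R})$ likewise.

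Take smooth weights $S,Z$ with values in $(0,1)$ on $\mathcal M$, such that $(S,Z)=(0,1)$ on $\overline{\mathcal Q^{\rm in}}$ and $(S,Z)=(1,0)$ on $\overline{\mathcal R^{\rm ex}}$. The system under study is
$$\dot\xi=\chi_c(\xi),\qquad \chi_c=S\hat\chi_{\mathcal P}+Z\hat\chi_{\mathcal R}, \tag{2}$$
where the second term is omitted in $\mathcal R^{\rm ex}$. The field $\chi_c$ is $C^1$ wherever it is defined, and $\|\chi_c\|\le2$.

### B. Behavior with a single vector field

Since $E\nabla\phi\perp\nabla\phi$ and $E\nabla\varphi\perp\nabla\varphi$,
$$\nabla\phi^\top\hat\chi_{\mathcal P}=-\frac{k_p\phi\,\|\nabla\phi\|}{\sqrt{1+k_p^2\phi^2}},\qquad \nabla\varphi^\top\hat\chi_{\mathcal R}=-\frac{k_r\varphi\,\|\nabla\varphi\|}{\sqrt{1+k_r^2\varphi^2}}. \tag{3}$$
The connected set $\mathcal M$ avoids the levels $0$ and $c$ of $\varphi$ and is bounded by them, so $0<\varphi/c<1$ on $\mathcal M$. Hence (3) shows that
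$$\text{on }\mathcal Q,\text{ the field }\chi_c=\hat\chi_{\mathcal R}\text{ points strictly outward.} \tag{4}$$

**Lemma 1** (Dichotomy [3]). *A trajectory of $\hat\chi_{\mathcal P}$ starting outside $\mathcal W(\mathcal C_{\mathcal P})$ exists for all $t\ge0$, and $|\phi|$ tends monotonically to $0$ along it. The same holds for $\hat\chi_{\mathcal R}$ and $\varphi$ with initial points in $\overline{\mathcal R^{\rm in}}\setminus\mathcal W(\mathcal C_{\mathcal R})$.*

*Proof.* The speed is $1$, so a solution ending in finite time would converge to a point of $\mathcal C_{\mathcal P}$. As the trajectory does not tend to $\mathcal C_{\mathcal P}$, there are $\kappa>0$ and $t_n\to\infty$ with $\operatorname{dist}(\xi(t_n),\mathcal C_{\mathcal P})\ge2\kappa$. The distance is at least $\kappa$ on each interval $[t_n,t_n+\kappa]$, so $\int_0^\infty\|\nabla\phi\|\,dt=\infty$ by (1). By (3), $|\phi|$ is nonincreasing, and a positive limit would make this integral finite.

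For $\varphi$, the set $\overline{\mathcal R^{\rm in}}$ is invariant because $\mathcal R$ is an orbit. The required gradient bound holds on it by compactness. ∎

The next fact is used without proof in [1].

**Lemma 2.** *If $\mathcal W(\mathcal C_{\mathcal R})\cap\mathcal Q=\emptyset$, then $\mathcal C_{\mathcal R}\cap\mathcal M=\emptyset$.*

*Proof.* Let $\Phi_t$ be the flow of $\hat\chi_{\mathcal R}$. By (4), the set $\mathcal U=\{\Phi_t(q):q\in\mathcal Q,\ t>0\}$ is an open subset of $\mathcal M\setminus\mathcal C_{\mathcal R}$. By Lemma 1 and Dini's theorem, $\varphi(\Phi_t(q))\to0$ uniformly in $q\in\mathcal Q$. So if $\Phi_{t_n}(q_n)\to z\in\mathcal M$, the times $t_n$ are bounded, and passing to a subsequence gives $z\in\mathcal U$. Thus $\mathcal U$ is also closed in the connected set $\mathcal M$, and $\mathcal U=\mathcal M$. ∎

## IV. Analysis of the Composite Vector Field

The conditions of [1, Theorem 1] are as follows.

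- **C.1** $\mathcal W(\mathcal C_{\mathcal R})\cap\mathcal Q=\emptyset$, the set $\mathcal C_{\mathcal P}$ is bounded, and $\xi(0)\notin\mathcal W(\mathcal C_{\mathcal P})$.
- **C.2** $\mathcal C_{\mathcal P}\cap\mathcal R^{\rm in}=\emptyset$, and $\chi_c$ has exactly one zero $c_0$ in $\mathcal M$.
- **C.3** Some trajectory arc $\gamma$ of (2) runs from $\mathcal Q$ to $\mathcal R$.

The argument in [1, Lemmas 6–8] relies on two further conventions. First, it takes the index along $\mathcal R$, which presupposes $\mathcal C_{\mathcal P}\cap\mathcal R=\emptyset$. Second, it treats every equilibrium as a node, focus, center or hyperbolic saddle. We express the second convention by calling $c_0$ *nondegenerate* if its Jacobian is nonsingular. This loses no case, since nodes, foci and centers have index $+1$ and are excluded by the next lemma. That lemma needs neither convention.

**Lemma 3** (Trapped trajectories). *Under C.1–C.3, the index of $c_0$ is $-1$, and every trajectory of (2) that stays in $\overline{\mathcal M}$ tends to $c_0$ or to $\mathcal C_{\mathcal P}\cap\mathcal R$.*

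*Proof.* By Lemma 2 and C.2, $\chi_c$ is defined on $\overline{\mathcal M}$ except at points of $\mathcal C_{\mathcal P}\cap\mathcal R$, and $c_0$ is its only zero there. Its index along $\mathcal Q$ is $1$, by (4) and I.3. Near $\mathcal R$ we have $\chi_c^\top\hat\chi_{\mathcal P}\ge S-Z>0$. So along a level curve of $\varphi$ just inside $\mathcal R$, its index equals that of $\hat\chi_{\mathcal P}$, which is $0$ by C.2. By I.2, the index of $c_0$ is $0-1=-1$.

Let $\xi$ stay in $\overline{\mathcal M}$. If it ends in finite time, it converges to a point of $\mathcal C_{\mathcal P}\cap\mathcal R$. Otherwise its limit set is connected, so it suffices to rule out a limit point $q\notin\{c_0\}\cup\mathcal C_{\mathcal P}$.

The backward flow carries every point near $\mathcal Q\cup\gamma$ into $\mathcal Q^{\rm in}$ within a bounded time. Hence $\xi$ eventually avoids a neighborhood of $\mathcal Q\cup\gamma$, and $q\notin\mathcal Q\cup\gamma$. Take a short closed segment $\Sigma$ centered at $q$, disjoint from $\mathcal Q\cup\gamma$ and transverse to $\chi_c$. If $q\in\mathcal R$, take it transverse to $\mathcal R$ too, so that $\Sigma\cap\overline{\mathcal M}$ is a segment in every case.

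The trajectory meets $\Sigma$ at a discrete, unbounded set of times. Join its arc between two late consecutive times to the piece of $\Sigma$ between the endpoints, which may coincide. The result is a Jordan curve $\Gamma\subset\overline{\mathcal M}\setminus(\mathcal Q\cup\gamma)$. We compute the index of $\chi_c$ along $\Gamma$ in two ways.

- The field is the forward tangent on the arc and is transverse to the segment. At a corner, the tangent turns from or to the field direction through less than $\pi$. By I.3, the index is $1$.
- The set $\overline{\mathcal Q^{\rm in}}\cup\gamma\cup\mathcal R^{\rm ex}$ is connected, unbounded and disjoint from $\Gamma$, so it lies outside $\Gamma$. The open interior of $\Gamma$ therefore lies in $\mathcal M$. By I.2, the index is $0$ or $-1$.

This is a contradiction. ∎

**Lemma 4.** *If a planar $C^1$ field has a zero $c_0$ whose Jacobian $J$ satisfies $\det J<0$, then the points attracted to $c_0$ form a null set.*

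*Proof.* Choose linear coordinates in which $J=\operatorname{diag}(\lambda,-\mu)$ with $\lambda,\mu>0$. Choose a disk about $c_0$ on which the Jacobian differs from $J$ by at most $m=\min(\lambda,\mu)$ in norm. The difference $(a,b)$ of two trajectories in this disk satisfies
$$\tfrac12\tfrac{d}{dt}(a^2-b^2)\ \ge\ \lambda a^2+\mu b^2-m(a^2+b^2)\ \ge\ 0 .$$
If both stay in the disk and tend to $c_0$, then $a^2-b^2\to0$, so $|a(0)|\le|b(0)|$. The initial points of such trajectories thus lie on a Lipschitz graph and form a null set $\mathcal N$. Every point attracted to $c_0$ reaches $\mathcal N$ at some integer time. The time-$n$ maps are $C^1$ diffeomorphisms between open sets, so these points lie in a countable union of null sets. ∎

**Theorem 1** ([1, Theorem 1]). *Suppose C.1–C.3 hold. Then $\chi_c$ meets Objectives 1–3, with convergence in Objective 1 from every $\xi(0)\notin\mathcal W(\mathcal C_{\mathcal P})$. If $c_0$ is nondegenerate, $\chi_c$ also meets Objective 4, apart from trajectories tending to $\mathcal C_{\mathcal P}\cap\mathcal R$. In particular, under the two conventions of [1], it solves the VF-CAPF problem.*

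*Proof.* *Objective 1.* Without the obstacle, $\chi_c=\hat\chi_{\mathcal P}$, which is a unit tangent field on $\mathcal P$. Lemma 1 and (1) give convergence to $\mathcal P$. The set $\mathcal C_{\mathcal P}$ is compact and $|\phi|$ is nonincreasing, so $\{|\phi|<\inf_{\mathcal C_{\mathcal P}}|\phi|\}$ is a neighborhood of $\mathcal P$ that misses $\mathcal W(\mathcal C_{\mathcal P})$.

*Objective 2.* By (4), no trajectory reaches $\mathcal Q$ from outside.

*Objective 3.* Outside $\overline{\mathcal R^{\rm in}}$, formula (3) shows that a nonzero error decreases strictly. Hence
$$|\phi(\xi(t))|\le\max\Big\{|\phi(\xi(0))|,\ \max_{\overline{\mathcal R^{\rm in}}}|\phi|\Big\}.$$

*Objective 4.* A trajectory from $\mathcal Q^{\rm ex}$ that remains in $\overline{\mathcal R^{\rm in}}$ after some time remains in $\overline{\mathcal M}$, by Objective 2. By Lemma 3 it tends to $c_0$, unless it tends to $\mathcal C_{\mathcal P}\cap\mathcal R$. Since $c_0$ is nondegenerate of index $-1$, its Jacobian has negative determinant. By Lemma 4, only a null set of initial points is attracted to $c_0$. Finally, $\|\chi_c\|\le2$ gives $t_2-t_1\ge\frac12\operatorname{dist}(\xi(t_1),\mathcal R)$. ∎

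*Remark 2.* With finitely many obstacles, [1] assumes that the closed reactive areas are disjoint, so the field has the form (2) near each one. Impose the hypotheses for each obstacle. The proof is unchanged, except that one takes the largest error bound and the union of the null sets.

*Remark 3.* Objective 4 extends to initial points in $\overline{\mathcal Q^{\rm in}}\setminus\mathcal W(\mathcal C_{\mathcal R})$. Indeed, $|\varphi|$ is bounded away from zero on $\overline{\mathcal Q^{\rm in}}$, so Lemma 1 forces their trajectories into $\mathcal Q^{\rm ex}$.

## V. A Degenerate Example

This section is not part of the proof above. It shows that C.1–C.3 alone do not imply Objective 4.

**Theorem 2.** *There are smooth $\phi,\varphi,S,Z$, with a straight path, circular boundaries and $\mathcal C_{\mathcal P}=\emptyset$, such that C.1–C.3 hold and $\mathcal M$ contains a positively invariant triangle of positive area.*

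*Proof.* Put $k_p=k_r=1$, $c_0=(1,1)$, $(X,Y)=(x-1,y-1)$ and $u=x^2+y^2-2$.

*Step 1: The path.* Define
$$\eta(s)=\frac{3s-1}{\sqrt{5(1+s^2)}},\qquad h(s)=\eta(s)+(s-2)-\arctan(s-2).$$
The derivative
$$h'(s)=\frac{s+3}{\sqrt5\,(1+s^2)^{3/2}}+\frac{(s-2)^2}{1+(s-2)^2}$$
is bounded. It is positive, since for $s\le-3$ the first term exceeds $-1/9$ and the second is at least $25/26$. Thus $\phi(x,y)=h^{-1}(y)$ is smooth on $\mathbb R^2$, satisfies (1), and has no critical point. The path is the line $y=h(0)\approx-1.34$. From $h(2)=1$, $h'(2)=1/5$ and $h''(2)=-1/5$, we get
$$\phi=2+5Y+\tfrac{25}{2}Y^2+O(Y^3).$$

*Step 2: The obstacle.* For small $\varepsilon>0$, choose a smooth function $w$ with $w'\le-1$, $w(\varepsilon)=0$, and $w(u)=3-\frac52u+\frac{25}8u^2$ near $u=0$. Set $\varphi=-w(u)$ and $c=-w(-\varepsilon)$. Then $\mathcal M=\{|u|<\varepsilon\}$, the path crosses both boundaries, and $\mathcal W(\mathcal C_{\mathcal R})=\{0\}$. So C.1 holds.

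Away from the origin, $\chi_{\mathcal P}$ and $\chi_{\mathcal R}$ are positive multiples of
$$p=(-1,-\phi),\qquad r=(U,V)=(wx-y,\ x+wy).$$
They are opposite exactly on $\mathcal A=\{U>0,\ V=\phi U\}$. On the circle $u=0$ we have $U^2+V^2=20$ and $10y=3V-U$. A point of $\mathcal A$ on this circle therefore satisfies $y=\eta(\phi)$. Since also $y=h(\phi)$, it has $\phi=2$ and $(U,V)=(2,4)$. Hence $\mathcal A\cap\{u=0\}=\{c_0\}$.

*Step 3: The weights.* Let $S_0$ be an admissible choice of $S$ such that $S_0-\frac12$ has the sign of $u$. Near $c_0$, put
$$\ell=U+u^3>0,\qquad S_1=\frac{\ell\|p\|}{\ell\|p\|+\|r\|}.$$
On $\mathcal A$ we have $S_1=\ell/(\ell+U)$, so there $S_1-\frac12$ also has the sign of $u$. Let $\beta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $c_0$ and supported in a small disk in $\mathcal M$. Set $S=\beta S_1+(1-\beta)S_0$ and $Z=1-S$. The zeros of $\chi_c$ are the points of $\mathcal A$ where $S=\frac12$, that is, where $u=0$. So C.2 holds.

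*Step 4: A crossing trajectory.* On a small disk about $(-\sqrt2,0)$, the radial component of $\hat\chi_{\mathcal P}$ is at least some $\alpha\in(0,\frac12)$. Both the disk and $\alpha$ are independent of $\varepsilon$. The radial component of $\hat\chi_{\mathcal R}$ is $w/\sqrt{1+w^2}$, which is nonnegative on $\overline{\mathcal M}$ and exceeds $\frac12$ where $u\le0$.

In the disk, $S\ge\frac12$ where $u\ge0$, and $Z\ge\frac12$ where $u\le0$. On its intersection with $\overline{\mathcal M}$, the radial speed is therefore at least $\alpha/2$, while the speed is at most $1$. The annulus has width $O(\varepsilon)$. For small $\varepsilon$, the trajectory from $(-\sqrt{2-\varepsilon},0)$ reaches $\mathcal R$ before it can leave the disk. So C.3 holds.

*Step 5: The triangle.* Up to terms of third order in $(X,Y)$,
$$\begin{aligned}
x+\phi y&=3+X+7Y+\tfrac{35}{2}Y^2,\\
y-\phi x&=-1-2X-4Y-5XY-\tfrac{25}{2}Y^2,\\
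w&=3-5X-5Y+10X^2+25XY+10Y^2 .
\end{aligned}$$
To the same order, $V-\phi U=x+\phi y+w(y-\phi x)=-10Y(X+Y)$. Near $c_0$, the field $\chi_c$ is thus a positive multiple of
$$\ell p+r=\big(-u^3,\ -10Y(X+Y)+O(|X|^3+|Y|^3)\big).$$
Consider the triangle $2|Y|\le X\le\delta$. On the side $Y=X/2$, this vector is $(0,-\frac{15}2X^2)+O(X^3)$. On the side $Y=-X/2$, it is $(0,\frac52X^2)+O(X^3)$. On the side $X=\delta$, its first component is $-u^3<0$. For small $\delta$, the triangle lies in $\mathcal M$, and the field points strictly inward at every boundary point except the equilibrium $c_0$. The triangle is therefore positively invariant. ∎

## VI. Conclusion and Future Work

Under C.1–C.3 and the two conventions of [1], the composite vector field solves the VF-CAPF problem. The proof rests on formula (3), the index of one closed curve, and a cone inequality. Nondegeneracy enters only in the last of these, and Theorem 2 shows that it cannot simply be omitted. The weights in that example are specially constructed. It would be useful to know for which standard bump functions C.1–C.3 suffice without nondegeneracy.
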